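\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf A Martingale-Free Convergence Proof for\\
Fair Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedFAir is an algorithm of Oksuz, Molinari, Sprekeler, and Raisch that
minimizes the worst loss among agents sharing a wireless channel with
unknown coefficients. We give a short, elementary proof that it converges
with probability 1. The accumulated constraint violation has finite
expectation, and it controls every increase of the distance to every
optimal point. Convergence can therefore be checked one sample path at a
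time, without conditional expectations, martingale convergence, or a
separability argument. Two examples clarify how the original statement
has to be read.
\end{abstract}

\section{INTRODUCTION}

In federated learning, $N$ agents with private cost functions
$g_1,\dots,g_N$ train a common parameter vector $\theta$ with the help of
a central unit. When their data are heterogeneous, a small average cost
may conceal a large individual one, and it is fairer to minimize
$\max_i g_i(\theta)$. The FedFAir algorithm of Oksuz et al.\
\cite{oksuz} does so by combining an exact penalty formulation
\cite{bertsekas,srivastava} with Over-the-Air Computation, in which the
channel superimposes the agents' messages with unknown random weights.
Their main result \cite[Thm.~1]{oksuz} is that the iterates converge
almost surely to an optimal solution and the optimal value.

The proof in \cite{oksuz} quotes four lemmas, the deepest of which is the
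almost-supermartingale theorem of Robbins and Siegmund \cite{robbins}.
That theorem gives convergence of the distance to one fixed optimal
point, outside a null set that depends on the point. If there are many
optimal points, a further argument with a countable dense subset is
needed. Both steps are contained in the stochastic quasi-Fej\'er theorem
of Combettes and Pesquet \cite[Prop.~2.3]{combettes}, which offers the
shortest earlier route known to us. The Robbins--Siegmund theorem also
underlies recent extensions of that result \cite{pischke} and the
analysis of a closely related random penalty method by Nedi\'c and
Tatarenko \cite{nedic}. Li and Milzarek \cite{li} start from summability
in expectation and finish on sample paths, as we do, but they use
martingale convergence in between.

In this paper, we show that FedFAir needs neither of the two steps. The
channel acts only through violated constraints, and the total violation
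can be used twice. In expectation, it decreases the squared distance to
an optimal point, so it is summable against the step sizes. On each
sample path, it bounds the increase of that squared distance, so the
increases are summable too. This observation is our contribution, and the
other ingredients are classical. The one-step inequality and the final
quasi-Fej\'er argument come from the deterministic subgradient method
(see \cite{alber}). Bounding the deficit of the objective by the
infeasibility is standard for penalty methods (see \cite{srivastava} and
\cite[Lem.~6]{nedic}).

Sections II and III recall the problem and the algorithm. Section IV
contains the whole proof. Section V, on which the proof does not depend,
examines the scope of the statement, and Section VI concludes.

\section{PROBLEM SETUP}

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$,
$V=\{1,\dots,N\}$, and $e=(0,1)\in\R^m\times\R$. The projection onto a
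nonempty closed convex set $S$ is denoted by $\mathbf{P}_S$, and it is
non-expansive. A convex function $\R^m\to\R$ is continuous, has a
subgradient at every point, and has uniformly bounded subgradients on
each compact set \cite[Thms.~10.1, 23.4, 24.7]{rockafellar}. The only
limit theorem of probability that we use is monotone convergence:
$\E\sum_k X_k=\sum_k\E X_k$ for random variables $X_k\ge0$.

\subsection{Minmax Reformulation}

Given a nonempty set $\Theta\subset\R^m$, the problem is
\begin{equation}\label{eq:minmax}
\alpha^*=\min_{\theta\in\Theta}G(\theta),\qquad
G(\theta)=\max_{i\in V}g_i(\theta).
\end{equation}
Let $\Theta^*$ be its set of optimal solutions. In epigraph form, one
minimizes $\alpha$ subject to $g_i(\theta)\le\alpha$ for all $i\in V$.
The violation of the $i$-th constraint is
\[
\bar g_i(\theta,\alpha)=\big(g_i(\theta)-\alpha\big)_+ ,
\]
which vanishes on $\Theta^*\times\{\alpha^*\}$. It is penalized with a
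weight $p_i>0$.

\subsection{Over-the-Air Communication Model}

If the agents send signals $x_1,\dots,x_N$ during time step $k$, the
central unit receives only $\sum_i\lambda_i(k)x_i$, where the channel
coefficients $\lambda_i(k)>0$ are random and unknown. The agents also
send the constant $1$. Dividing the two received signals, the central
unit obtains $\sum_i h_i(k)x_i$, where
\[
h_i(k)=\frac{\lambda_i(k)}{\sum_{j}\lambda_j(k)},\qquad
\sum_{i}h_i(k)=1 .
\]

\section{THE FedFAir ALGORITHM}

The algorithm of \cite{oksuz} updates $\beta(k)=(\theta(k),\alpha(k))$
from a given $\beta(0)\in\Theta\times\R$, with deterministic step sizes
$\eta(k)$. Time step $k$ has three parts.
\begin{enumerate}
\item The central unit broadcasts $y(k)=(\theta(k),v(k))$, where
$v(k)=\alpha(k)-\eta(k)/N$.
\item Agent $i$ transmits $y(k)-\eta(k)p_is_i(k)$, where
\[
s_i(k)=\chi_i(k)\,\big(\partial g_i(\theta(k)),-1\big)
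\]
is a subgradient of $\bar g_i$ at $y(k)$. Here $\partial g_i$ is a
measurable choice of subgradient of $g_i$, and $\chi_i(k)$ equals $1$ if
$g_i(\theta(k))\ge v(k)$ and $0$ otherwise.
\item The central unit obtains the average of these vectors with weights
$h_i(k)$ and projects its $\theta$-component onto $\Theta$. The result is
$\beta(k+1)$.
\end{enumerate}
With $\gamma(k)=\eta(k)/N$ and $w_i(k)=Np_ih_i(k)$, this reads
\begin{align}
\beta(k+1)&=\mathbf{P}_{\Theta\times\R}
   \big(\beta(k)-\gamma(k)d(k)\big),\label{eq:alg}\\
d(k)&=e+\sum_{i}w_i(k)s_i(k).\nonumber
\end{align}

The assumptions are those of \cite{oksuz}.

\begin{assumption}\label{a1}
$\Theta$ is compact and convex.
\end{assumption}
\begin{assumption}\label{a2}
Each $g_i:\R^m\to\R$ is convex.
\end{assumption}
\begin{assumption}\label{a3}
$\eta(k)>0$, $\sum_k\eta(k)=\infty$, and $\sum_k\eta^2(k)<\infty$.
\end{assumption}
\begin{assumption}\label{a4}
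The random variables $\lambda_i(k)$, $i\in V$, $k\ge0$, are independent.
\end{assumption}

By Assumptions \ref{a1} and \ref{a2}, $\Theta^*$ is nonempty and the
$s_i(k)$ are uniformly bounded. Since $0<w_i(k)\le Np_i$, there is a
constant $L$ with $\|d(k)\|\le L$ for all $k$ and all channel
realizations. In particular, each $\beta(k)$ is a bounded random vector,
so all single-step expectations below are finite.

\section{CONVERGENCE PROPERTIES}

We first record the usual subgradient estimate. Its error terms do not
depend on the optimal point chosen.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{a1}--\ref{a3} hold, and put $M=L^2+2L$ and
\[
f(k)=v(k)-\alpha^*+\sum_i w_i(k)\,\bar g_i(y(k)).
\]
For every channel realization, every
$\beta^*\in\Theta^*\times\{\alpha^*\}$, and every $k$,
\begin{multline}\label{eq:step}
\|\beta(k+1)-\beta^*\|^2\le\|\beta(k)-\beta^*\|^2\\
-2\gamma(k)f(k)+M\gamma^2(k).
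\end{multline}
\end{lemma}

\begin{proof}
Since $\bar g_i(\beta^*)=0$, the subgradient inequality gives
$s_i(k)^T(y(k)-\beta^*)\ge\bar g_i(y(k))$, and hence
$d(k)^T(y(k)-\beta^*)\ge f(k)$. As $\beta(k)=y(k)+\gamma(k)e$,
\[
d(k)^T(\beta(k)-\beta^*)\ge f(k)-L\gamma(k).
\]
By (\ref{eq:alg}) and non-expansiveness, the left side of
(\ref{eq:step}) is at most $\|\beta(k)-\beta^*-\gamma(k)d(k)\|^2$.
Expanding this square proves the claim.
\end{proof}

The following is the main theorem of \cite{oksuz}. There the hypothesis
is $p_i>\max\{1,1/(N\E[h_i(k)])\}$, and the proof treats $\E[h_i(k)]$ as
constant in $k$. Condition (\ref{eq:p}) includes that case, allows the
means to vary, and drops the requirement $p_i>1$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} hold, and let
\begin{equation}\label{eq:p}
p_i>\sup_{k}\frac{1}{N\,\E[h_i(k)]}\qquad\text{for all }i\in V.
\end{equation}
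Then, with probability 1, $\alpha(k)\to\alpha^*$ and $\theta(k)$
converges to an optimal solution $\theta^*$ of (\ref{eq:minmax}).
\end{thm}

\begin{proof}
By (\ref{eq:p}), there is $\delta>0$ with $\E[w_i(k)]\ge1+\delta$ for all
$i$ and $k$. Define the total violation and the gap by
\[
r(k)=\sum_i\bar g_i(y(k)),\qquad u(k)=v(k)+r(k)-\alpha^*.
\]
Since $g_i(\theta(k))\le v(k)+r(k)$ for every $i$,
\begin{equation}\label{eq:gap}
0\le G(\theta(k))-\alpha^*\le u(k).
\end{equation}
The point $y(k)$ is determined by the channel before time $k$, so it is
independent of $w_i(k)$. From
$f(k)=u(k)-r(k)+\sum_iw_i(k)\bar g_i(y(k))$ we therefore obtain
\begin{equation}\label{eq:key}
\E[f(k)]\ge\E[u(k)+\delta r(k)],\qquad f(k)\ge-r(k).
\end{equation}

\emph{In expectation.} Take expectations in (\ref{eq:step}) for any one
$\beta^*$, insert the first bound of (\ref{eq:key}), and sum over $k$. By
monotone convergence,
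\begin{multline}\label{eq:sum}
2\,\E\Big[\sum_{k}\gamma(k)\big(u(k)+\delta r(k)\big)\Big]\\
\le\|\beta(0)-\beta^*\|^2+M\sum_k\gamma^2(k)<\infty .
\end{multline}
Hence $\sum_k\gamma(k)(u(k)+r(k))<\infty$ with probability 1.

\emph{On a sample path.} Fix a realization for which this sum is finite.
Since $\sum_k\gamma(k)=\infty$, we have $\liminf_k(u(k)+r(k))=0$. As
$\Theta$ is compact, there is a subsequence with $u(k_l)\to0$,
$r(k_l)\to0$, and $\theta(k_l)\to\theta^*$ for some
$\theta^*\in\Theta$. By (\ref{eq:gap}) and continuity, $\theta^*$ is
optimal. Moreover, $\alpha(k)=\alpha^*+u(k)-r(k)+\gamma(k)$, so
$\beta(k_l)\to\beta^*:=(\theta^*,\alpha^*)$.

Sum (\ref{eq:step}) for this $\beta^*$, now using the second bound of
(\ref{eq:key}):
\begin{multline*}
\sup_{n\ge k_l}\|\beta(n)-\beta^*\|^2\le\|\beta(k_l)-\beta^*\|^2\\
+\sum_{k\ge k_l}\big(2\gamma(k)r(k)+M\gamma^2(k)\big).
\end{multline*}
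The last sum is a tail of a convergent series, so the right side tends to
$0$ as $l\to\infty$. Thus $\beta(n)\to\beta^*$.
\end{proof}

No martingale argument is implicit in this proof. The increases of the
squared distance are summable, so no cancellation between random
increments is needed. Also, only one null set is discarded, and this
happens before $\theta^*$ is chosen. For that reason, multiple optimal
solutions require no extra work.

\section{EXAMPLES AND THE BORDERLINE CASE}

The wording of \cite[Thm.~1]{oksuz} admits two readings that go beyond
Theorem \ref{thm:main}: that $\theta^*$ may be prescribed among several
optimal solutions, and that for time-varying means the inequality for
$p_i$ need only hold for each $k$ separately. Both are false.

\begin{example}
Let $\Theta=[0,1]$ and $g_i\equiv0$ for all $i$. Every point is optimal
and $\theta(k)=\theta(0)$. Hence the limit cannot be an arbitrarily
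prescribed optimal solution.
\end{example}

\begin{example}\label{ex:margin}
Let $N=2$, $\Theta=\{0\}$, $g_1\equiv2$, $g_2\equiv0$, $p_1=p_2=2$,
$\alpha(0)=1$, and $\eta(k)=1/(k+1)$. Take the deterministic, hence
independent, coefficients $\lambda_1(k)=(1+\eta(k))/4$ and
$\lambda_2(k)=1-\lambda_1(k)$. Then $h_i(k)>1/4$, so
$p_i>\max\{1,1/(N\E[h_i(k)])\}$ for every $i$ and $k$. While
$1\le\alpha(k)<2$, we have $\chi_1(k)=1$ and $\chi_2(k)=0$, so
$\alpha(k+1)=\alpha(k)+\eta^2(k)/2$. By induction this holds for all $k$,
and
\[
\alpha(k)\to1+\pi^2/12<2=\alpha^* .
\]
\end{example}

Under the second reading, only the claim about $\alpha(k)$ fails. The
claim about $\theta(k)$ remains true and follows by the same method, even
from a non-strict inequality.

\begin{prop}
Let Assumptions \ref{a1}--\ref{a4} hold, and let
$p_i\ge1/(N\E[h_i(k)])$ for all $i$ and $k$. Then, with probability 1,
$\theta(k)$ converges to an optimal solution of (\ref{eq:minmax}) and
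$\limsup_k\alpha(k)\le\alpha^*$.
\end{prop}

\begin{proof}
We remove the term $U(k)=(\alpha^*-\alpha(k))_+^2$ from the squared
distance. Omitting the argument $k$ where it is clear, put
$q=(\alpha^*-v)_+$ and $a=\sum_iw_i\chi_i$. By (\ref{eq:alg}),
$\alpha(k+1)-\alpha(k)=\gamma(a-1)$ with $|a-1|\le L$. The derivative of
$t\mapsto(\alpha^*-t)_+^2$ is $2$-Lipschitz and equals $-2q$ at
$v=\alpha-\gamma$. Therefore
\begin{equation}\label{eq:U}
\big|U(k+1)-U(k)+2\gamma q(a-1)\big|\le M\gamma^2 .
\end{equation}
Let $j$ be the least index with $g_j(\theta)=G(\theta)$, and put
$b=q(a-w_j)$. If $q>0$, then $\chi_j=1$ and $\bar g_j(y)\ge q$. If $q=0$,
then $f\ge0$. In both cases,
\begin{equation}\label{eq:b}
b\ge0,\qquad f\ge q(w_j-1)=q(a-1)-b .
\end{equation}
The pair $(q,j)$ is a function of $y(k)$, so independence and
$\E[w_i]\ge1$ give $\E[qw_j]\ge\E[q]$, that is, $\E[b]\le\E[q(a-1)]$.
Taking expectations in (\ref{eq:U}) and summing yields
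$2\sum_k\gamma\,\E[b]\le U(0)+M\sum_k\gamma^2$. Also, (\ref{eq:sum})
holds with $\delta=0$. Thus $\sum_k\gamma(u+b)<\infty$ with
probability 1.

Fix such a realization. As before, there is a subsequence with
$u(k_l)\to0$ and $\theta(k_l)\to\theta^*\in\Theta^*$. For
$\beta^*=(\theta^*,\alpha^*)$, let
\begin{align*}
W(k)&=\|\beta(k)-\beta^*\|^2-U(k)\\
&=\|\theta(k)-\theta^*\|^2+(\alpha(k)-\alpha^*)_+^2 .
\end{align*}
Since $\alpha-\alpha^*\le u+\gamma$, we have $W(k_l)\to0$. By
(\ref{eq:step}), (\ref{eq:U}), and (\ref{eq:b}),
\[
W(k+1)\le W(k)+2\gamma b+2M\gamma^2 .
\]
Summing from $k_l$ and letting $l\to\infty$ gives $W(k)\to0$.
\end{proof}

\section{CONCLUSION}

We have derived the almost sure convergence of FedFAir from a single
inequality, summed once in expectation and once along a sample path. The
argument relies on the fact that the channel multiplies only terms that
vanish at every optimal point. It does not cover additive receiver noise,
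which is also absent from the model of \cite{oksuz}.

\begin{thebibliography}{10}

\bibitem{oksuz}
H.~Y. Oksuz, F.~Molinari, H.~Sprekeler, and J.~Raisch, ``Boosting
fairness and robustness in over-the-air federated learning,''
arXiv:2403.04431, 2024.

\bibitem{bertsekas}
D.~P. Bertsekas, ``Necessary and sufficient conditions for a penalty
method to be exact,'' \emph{Math. Program.}, vol.~9, pp.~87--99, 1975.

\bibitem{srivastava}
K.~Srivastava, A.~Nedi\'c, and D.~Stipanovi\'c, ``Distributed min-max
optimization in networks,'' in \emph{Proc. 17th Int. Conf. Digital Signal
Processing}, 2011.

\bibitem{robbins}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative
almost supermartingales and some applications,'' in \emph{Optimizing
Methods in Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{combettes}
P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er
block-coordinate fixed point iterations with random sweeping,''
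\emph{SIAM J. Optim.}, vol.~25, pp.~1221--1248, 2015.

\bibitem{pischke}
N.~Pischke, ``On Busemann subgradient methods for stochastic minimization
in Hadamard spaces,'' arXiv:2602.08127, 2026.

\bibitem{nedic}
A.~Nedi\'c and T.~Tatarenko, ``Huber loss-based penalty approach to
problems with linear constraints,'' arXiv:2311.00874, 2023.

\bibitem{li}
X.~Li and A.~Milzarek, ``A unified convergence theorem for stochastic
optimization methods,'' in \emph{Advances in Neural Information
Processing Systems}, 2022, arXiv:2206.03907.

\bibitem{alber}
Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected
subgradient method for nonsmooth convex optimization in a Hilbert
space,'' \emph{Math. Program.}, vol.~81, pp.~23--35, 1998.

\bibitem{rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press,
1970.

\end{thebibliography}
\end{document}
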